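# THE VISITS OF THE TWO DIMENSIONAL SPATIAL MEDIAN TO THE DATA POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sample sizes at which the spatial median of an i.i.d. sample equals one of the observations. We assume that the distribution has a bounded density, not a.e. zero, in a neighborhood of its median. In dimension three or more, there are almost surely finitely many such sample sizes. In the plane, the observations which are ever the median coincide, up to finitely many points, with an explicit Poisson process, and we determine asymptotically when and how often each is visited. An integral test decides whether there are infinitely many visits. If the density is continuous and positive at the median, the number of different observations visited up to time $n$ is almost surely asymptotic to $\kappa\log\log n$, for an explicit $\kappa$. In this case the number of visits divided by $\log n$ has a gamma limit with shape $\kappa$, and the shares of the different observations have a Poisson-Dirichlet limit.

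*Key words and phrases:* Spatial medians, strong approximation, Poisson processes, planar random walks, Poisson-Dirichlet distribution.

## 1. The visits of the two dimensional spatial median to the data points

Let $X,X_1,X_2,\dots$ be i.i.d. random vectors in $\mathbb R^d$. A spatial median is a statistic $\hat\theta_n$ which minimizes $\sum_{j=1}^n|X_j-\theta|$ over $\theta\in\mathbb R^d$. When $d=1$, it is one of the observations for every odd $n$. We ask what remains of this property when $d\ge2$: as the sample grows, does the spatial median keep landing on data points, and if so, on which ones and how often?

Put $h(x)=x/|x|$ for $x\ne0$, $h(0)=0$, and

$$S_n(x)=\sum_{j=1}^n h(X_j-x).$$

If $\hat\theta_n$ is not an observation, it solves the estimating equation

$$S_n(\hat\theta_n)=0. \tag{1.1}$$

The subdifferential of the norm at zero is the unit ball. Hence an observation $X_i$, $i\le n$, which is not repeated in the sample is a minimizer if and only if

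$$|S_n(X_i)|\le1 \tag{1.2}$$

(see Kuhn (1973)). This second case needs separate treatment in computation (Vardi and Zhang (2000)) and in second order asymptotics. Arcones and Mason (1997) obtained the Bahadur-Kiefer representation of $\hat\theta_n$ when $E[|X-\theta_0|^{-2}]<\infty$, where $\theta_0$ is the population median. This condition fails in the plane for a density which is continuous and positive at $\theta_0$, and Arcones (1998) found the exact rates in that situation. In his Lemma 2.3 he shows that eventually $|S_n(\hat\theta_n)|\le1$. This suffices for the representation, but it does not tell whether (1.1) eventually holds.

The closest result that we know is due to Drezner and Simchi-Levi (1992). For the uniform distribution on a disc, they found that $\hat\theta_n$ is an observation with probability approximately $1/n$. We know of no earlier study of these events along the whole sequence. The divergence of $\sum 1/n$ does not settle the question, because the events occur in large clusters. We will see that their number can be finite almost surely and have infinite expectation.

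We say that the median *visits* $x$ at time $n$ if $\hat\theta_n=x\in\{X_1,\dots,X_n\}$. Let $L_n(x)$ be the number of visits to $x$ up to time $n\le\infty$, and let

$$N_n=\sum_xL_n(x),\qquad D_n=\#\{x:L_n(x)>0\},\qquad \mathcal R=\{x:L_\infty(x)>0\}.$$

For $x\in\mathcal R$, let $\tau(x)$ and $\sigma(x)$ be the times of the first and the last visit. By a translation we take $\theta_0=0$. For $d=2$, define

$$\Sigma=E[h(X)h(X)'],\qquad A=E[|X|^{-1}(I-h(X)h(X)')],\qquad V=A^{-1}\Sigma A^{-1},$$

and

$$q(x)=x'V^{-1}x,\qquad \gamma=(4\det\Sigma)^{-1/2}.$$

Under the conditions below these matrices are finite and positive definite, and $V$ is the usual asymptotic covariance of $n^{1/2}\hat\theta_n$. The main result describes all but finitely many of the visited points.

**THEOREM 1.1.** *Let $d=2$. Suppose that:*

(i) *$E[|X-\theta|-|X|]$ is minimized at $\theta=0$.*

(ii) *There is an open ball $U$ centered at $0$, with $\Pr\{X\in U\}>0$, in which $X$ has a bounded density $f$.*

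*Let $\rho\in(0,1)$ be less than the radius of $U$, and let*

$$\mu(dx)=\frac{f(x)\,dx}{q(x)\log(1/|x|)},\qquad 0<|x|\le\rho. \tag{1.3}$$

*Then, on an enlarged probability space, there is a Poisson process $\Pi$ with intensity $\mu$, whose points $x$ carry independent standard exponential marks $\xi_x$ and $\eta_x$, such that with probability one:*

(a) *The sets $\mathcal R$ and $\Pi$ differ in finitely many points.*

(b) *If $\Pi$ is infinite, then, as $x\to0$ in $\Pi$,*

$$\tau(x)\sim\sigma(x)\sim\frac{2\xi_x}{q(x)}\qquad\text{and}\qquad L_\infty(x)\sim2\gamma\,\eta_x\log(1/|x|).$$

No continuity of $f$ and no moment condition is required. The first consequence is a recurrence criterion.

**THEOREM 1.2.** *Suppose that conditions* (i) *and* (ii) *hold in $\mathbb R^d$.*

(a) *If $d=2$, then $E[N_\infty]<\infty$ if and only if $E[|X|^{-2}]<\infty$.*

(b) *If $d=2$ and*

$$E\left[\frac1{|X|^2\log(e+|X|^{-1})}\right]<\infty, \tag{1.4}$$

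*then $N_\infty<\infty$ a.s. If $d=2$ and* (1.4) *fails, then, with probability one, $N_\infty=\infty$ and the limit set of $\{S_n(\hat\theta_n)\}$ is the closed unit disc.*

(c) *If $d\ge3$, the probability of a visit at time $n$ is $O(n^{1-d})$. In particular, $E[N_\infty]<\infty$.*

Thus, in this setting, the condition of Arcones and Mason says exactly that the expected number of visits is finite. The almost sure threshold is different. For a symmetric planar law with $f(x)=1/\log(1/|x|)$ near zero, $N_\infty$ is finite and has infinite mean. With $f(x)=1/\log\log(1/|x|)$ it is infinite, although the density vanishes at the median.

In the regular case we obtain the following limit theorems.

**THEOREM 1.3.** *Let $d=2$. Suppose that* (i) *and* (ii) *hold, and that $f$ is continuous and positive at $0$. Put*

$$\kappa=2\pi f(0)(\det V)^{1/2},\qquad \Lambda_n=\mu\{x:|x|\ge n^{-1/2}\}.$$

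*Then:*

(a) *$n\Pr\{\hat\theta_n\in\{X_1,\dots,X_n\}\}\to\gamma\kappa$.*

(b) *$D_n/\log\log n\to\kappa$ a.s., and $\Lambda_n^{-1/2}(D_n-\Lambda_n)$ converges in distribution to a standard normal r.v. If $f$ is Hölder continuous at $0$, then $\Lambda_n=\kappa\log\log n+O(1)$.*

(c) *Let $L_n^{(1)}\ge L_n^{(2)}\ge\cdots$ be the numbers $L_n(x)$ in decreasing order. Then, in $\mathbb R\times l_1$,*

$$\left(\frac{N_n}{\gamma\log n},\ \Big(\frac{L_n^{(j)}}{N_n}\Big)_{j\ge1}\right)\overset{d}{\to}(G,P),$$

*where $G$ has density $y^{\kappa-1}e^{-y}/\Gamma(\kappa)$ on $(0,\infty)$, $P$ has the Poisson-Dirichlet distribution with parameter $\kappa$, and $G$ and $P$ are independent.*

(d) *With probability one,*

$$\limsup_{n\to\infty}\frac{N_n}{\log n\,\log\log\log n}=\gamma\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\log(N_n/\log n)}{\log\log\log n}=-\frac1\kappa.$$

For the standard normal law, $\gamma=1$ and $\kappa=4/\pi$. For the uniform law on a disc, $\gamma=\kappa=1$, so part (a) contains the result of Drezner and Simchi-Levi. In that case, part (c) shows that the probability that a single observation has received more than half of all the visits tends to $\log2$.

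The proofs rest on the following reading of (1.2). An observation at $x$ is the median exactly when the planar random walk $S_n(x)$, whose drift is about $-Ax$, lies in the unit disc. For a single centered planar walk, the exponential limit of the occupation time is due to Kallianpur and Robbins (1954) and Erdős and Taylor (1960). The second paper also has the normalization $\log n\log\log\log n$. Lygkonis and Zygouras (2022) give joint limits for the collision times of a fixed number of independent walks. Here every new observation starts another walk, and all the walks are driven by the same data. We separate them by means of the monotonicity of $h$.

## 2. Proof of Theorem 1.1

Conditions (i) and (ii) are assumed throughout. A change of $\rho$ alters $\mu$ by a finite measure, so we may take $\rho$ as small as needed. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $\rho$ and on the law of $X$. Let $\mathcal F_n$ be the $\sigma$-field generated by $X_1,\dots,X_n$, and let $H(x)=E[h(X-x)]$. Since $X$ has no atom at $0$, condition (i) gives $H(0)=0$. We discard the null event that an observation equals $0$ or that two observations in $U$ coincide.

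**LEMMA 2.1.** *Let $d\ge2$. For each sufficiently small $\rho$, there are events $\Omega_n\in\mathcal F_n$ with $\Pr(\Omega_n^c)\le Ce^{-cn}$ on which the sample median is unique, $|\hat\theta_n|\le\rho$, and*

$$|S_n(x)-S_n(y)|\ge cn|x-y|\qquad\text{for }|x|,|y|\le\rho. \tag{2.1}$$

PROOF. Take linearly independent points $w_1,w_2$ in the support of $X$. There is a $\delta>0$ such that each line through the origin is at distance at least $3\delta$ from one of them. Let $U_l$ be the ball with center $w_l$ and radius $\delta$, and let $\rho\le\delta$. For distinct $x,y$ of norm at most $\rho$, the line through $x$ and $y$ is at distance at least $\delta$ from one of $U_1,U_2$.

Put $v=h(y-x)$. For each $w$, the function $t\mapsto-v'h(w-x-tv)$ is nondecreasing, being a subgradient of $t\mapsto|w-x-tv|$. If $w$ is at distance $b>0$ from the line, its derivative is $b^2|w-x-tv|^{-3}$. Therefore

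$$v'(S_n(x)-S_n(y))\ge c|x-y|\min_{l=1,2}\#\{j\le n:X_j\in U_l\}.$$

By Hoeffding's inequality, outside an event of exponentially small probability, the right side is at least $c_1n|x-y|$ for a constant $c_1>0$, and $|S_n(0)|<c_1n\rho$. We may also require that the sample is not collinear, since three observations in $U$ are a.s. not collinear. Let $\Omega_n$ be the resulting event.

On $\Omega_n$, (2.1) holds and the objective function is strictly convex. For every unit vector $v$, we have $-v'S_n(\rho v)\ge c_1n\rho-|S_n(0)|>0$. So the objective function increases along every ray beyond radius $\rho$. □

Define

$$\mathcal T_i=\{n\ge i:|S_n(X_i)|\le1\}\quad\text{if }|X_i|\le\rho,$$

and $\mathcal T_i=\emptyset$ otherwise. By (1.2) and Lemma 2.1,

$$\text{on }\Omega_n,\text{ for }i\le n,\qquad\hat\theta_n=X_i\iff n\in\mathcal T_i. \tag{2.2}$$

Write $\tau_i,\sigma_i,L_i$ for the infimum, the supremum and the cardinality of $\mathcal T_i$. Almost surely, $\Omega_n$ holds eventually. Hence, with finitely many exceptions, $\mathcal R$ consists of the $X_i$ with $\mathcal T_i\neq\emptyset$, and $(\tau(X_i),\sigma(X_i),L_\infty(X_i))=(\tau_i,\sigma_i,L_i)$. It is therefore enough to prove Theorem 1.1 for the sets $\mathcal T_i$. Lemma 2.1 also gives $\hat\theta_n\to0$ a.s., so each observation is visited finitely often.

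For the rest of this section, $d=2$. Put

$$\ell(x)=\log(1/|x|),\qquad g(x)=2\gamma\ell(x),\qquad\lambda(x)=\frac1{q(x)\ell(x)}.$$

Lemma 2.1 in Arcones (1998) states that, for $w\ne0$, $|h(w-x)-h(w)|\le2|x|/|w|$ and

$$\big|h(w-x)-h(w)+|w|^{-1}(I-h(w)h(w)')x\big|\le4\min\big(|x|/|w|,\ |x|^2/|w|^2\big).$$

Let $\Sigma_x$ be the covariance matrix of $h(X-x)$, and let $\gamma_x=(4\det\Sigma_x)^{-1/2}$. Integrating these inequalities and using (ii), we get

$$H(x)=-Ax+O(|x|^2\ell(x)),\qquad\Sigma_x=\Sigma+O(|x|),\qquad\gamma_x=\gamma+O(|x|). \tag{2.3}$$

In particular, for small $\rho$ and $0<|x|\le\rho$,

$$c|x|\le|H(x)|\le C|x|,\qquad H(x)'\Sigma_x^{-1}H(x)=q(x)\big(1+O(|x|\ell(x))\big). \tag{2.4}$$

Let

$$p_n(x,z)=\Pr\{|z+S_n(x)|\le1\},\qquad n\ge0.$$

We need a local limit theorem which is uniform in $x$. It follows from the usual smoothing argument (compare Stone (1965)).

**LEMMA 2.2.** *Uniformly in $|x|\le\rho$, $z\in\mathbb R^2$, $0<r\le1$ and $n\ge1$,*

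$$\Pr\{|z+S_n(x)|\le r\}=\frac{\gamma_xr^2}n\exp\Big(-\frac{(z+nH(x))'\Sigma_x^{-1}(z+nH(x))}{2n}\Big)+O(n^{-3/2}). \tag{2.5}$$

*Moreover, for $n\ge0$,*

$$p_n(x,z)\le\frac C{n+1}\exp\Big(-\frac{c|z+nH(x)|^2}{n+1}\Big). \tag{2.6}$$

PROOF. Let $\phi_x$ be the characteristic function of $h(X-x)$, and let $\nu_x$ be the image of $f(w)I_U(w)dw$ under $w\mapsto h(w-x)$. The measure $\nu_x$ has mass $\alpha=\Pr\{X\in U\}>0$ and is absolutely continuous with respect to arc length. It is continuous in $x$ in total variation, because translation is continuous in $L_1$.

Absolute continuity gives $|\hat\nu_x(t)|<\alpha$ for $t\ne0$. It also gives $\hat\nu_x(t)\to0$ as $|t|\to\infty$: for densities which are trigonometric polynomials this is the decay of the Bessel functions, and such densities are dense in $L_1$. Since $|\phi_x|\le1-\alpha+|\hat\nu_x|$, compactness yields

$$\sup\{|\phi_x(t)|:|x|\le\rho,\ |t|\ge\epsilon\}<1\qquad\text{for each }\epsilon>0.$$

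Let $Y$ be independent of the sample, with a $C^\infty$ density supported in the unit disc and characteristic function $\psi$. The integral of $|\phi_x(t)^n\psi(t/n)|$ over $|t|\ge\epsilon$ is $O(n^2e^{-cn})$. For $\epsilon$ small and $|t|<\epsilon$, Taylor's formula gives

$$\big|\phi_x(t)^n\psi(t/n)-e^{int'H(x)-nt'\Sigma_xt/2}\big|\le C(n|t|^3+|t|/n)e^{-cn|t|^2}.$$

By Fourier inversion, the density of $S_n(x)+Y/n$ is uniformly within $O(n^{-3/2})$ of the normal density with mean $nH(x)$ and covariance $n\Sigma_x$. The latter is $O(1/n)$ and has gradient $O(n^{-3/2})$. Integration over the discs of radii $(r-1/n)^+$ and $r+1/n$ proves (2.5).

In particular, $p_n\le C/(n+1)$. This proves (2.6) when $u:=|z+nH(x)|\le4$. If $u>4$ and $n\le1$, then $p_n=0$. Otherwise, split $S_n(x)-nH(x)$ into two independent centered sums, of lengths $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. If $|z+S_n(x)|\le1$, one of them has norm at least $u/4$, which has probability at most $Ce^{-cu^2/n}$. Given this sum, the other one falls in the required disc with probability at most $C/n$. □

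**LEMMA 2.3.** *Let $0<|x|\le\rho$. If $|z|\le1$, then*

$$\sum_{n\ge0}p_n(x,z)=g(x)+O(1),\qquad\sum_{0\le n\le1/|x|}p_n(x,z)\ge c\ell(x). \tag{2.7}$$

*For all $z\in\mathbb R^2$ and $t\ge0$,*

$$\sum_{n\ge t}(n+1)p_n(x,z)=\frac{2\gamma}{q(x)}\Big(e^{-tq(x)/2}+O\big((1+|z|)|x|\ell(x)^2\big)\Big). \tag{2.8}$$

PROOF. Let $|z|\le1$. By (2.3)–(2.5), for $1\le n\le|x|^{-2}$,

$$p_n(x,z)=\gamma/n+O(n^{-3/2}+|x|^2+|x|/n).$$

By (2.6), for all $n\ge1$,

$$p_n(x,z)\le Cn^{-1}e^{-cn|x|^2}. \tag{2.9}$$

These estimates give the first part of (2.7). They also show that the second sum is at least $\max(1,\gamma\ell(x)-C)$, since $p_0(x,z)=1$.

For (2.8), suppose first that $|z|\le1/|x|$. The functions $v\mapsto\exp(-v'\Sigma_x^{-1}v/2)$ are uniformly Lipschitz, and $|e^{-a(1+b)}-e^{-a}|\le C|b|$ for $a\ge0$ and $|b|\le1/2$. So (2.3)–(2.5) give

$$(n+1)p_n(x,z)=\gamma e^{-nq(x)/2}+O\big((1+|z|)(n+1)^{-1/2}+|x|\ell(x)\big).$$

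Let $n_*=C_0|x|^{-2}\ell(x)$, with $C_0$ large. The errors for $n\le n_*$ add up to $O((1+|z|)|x|^{-1}\ell(x)^2)$. For $n>n_*$, both $(n+1)p_n(x,z)$ and $e^{-nq(x)/2}$ are at most $Ce^{-cn|x|^2}$, and these terms add up to $O(1)$. Finally,

$$\sum_{n\ge t}e^{-nq(x)/2}=2q(x)^{-1}e^{-tq(x)/2}+O(1).$$

Now let $|z|>1/|x|$. By (2.6), $(n+1)p_n(x,z)$ is bounded, and it is at most $Ce^{-cn|x|^2}$ for $n\ge C_0|z|/|x|$. Hence the left side and the main term of (2.8) are both $O(|z|/|x|)$, which is within the stated error. □

The next lemma turns expected occupation times into probabilities.

**LEMMA 2.4.** *Let $0<|x|\le\rho$, $z\in\mathbb R^2$ and $W_n=z+S_n(x)$. For $0\le a\le b\le\infty$,*

$$\Pr\{|W_n|\le1\text{ for some }n\in[a,b]\}\le\frac C{\ell(x)}\sum_{a\le n\le b+1/|x|}p_n(x,z). \tag{2.10}$$

*If $Y=\#\{n\ge a:|W_n|\le1\}$, then, uniformly in $u\ge0$,*

$$\Pr\{Y>ug(x)\}=\frac{E[Y]}{g(x)}\big(e^{-u}+O(1/\ell(x))\big). \tag{2.11}$$

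PROOF. For (2.10), apply the strong Markov property at the first $n\ge a$ with $|W_n|\le1$, and use the second part of (2.7).

Let $g_\pm=g(x)\pm C$ be upper and lower bounds for the first sum in (2.7). Decreasing $\rho$, we may assume that $g_-\ge2$. Put $y_j=E[(Y-j)^+]$, which is finite. The strong Markov property at the $(j+1)$-th time counted by $Y$ gives

$$g_-\Pr\{Y>j\}\le y_j\le g_+\Pr\{Y>j\}.$$

Since $y_j-y_{j+1}=\Pr\{Y>j\}$, induction gives

$$\frac{y_0}{g_+}\Big(1-\frac1{g_-}\Big)^j\le\Pr\{Y>j\}\le\frac{y_0}{g_-}\Big(1-\frac1{g_+}\Big)^j.$$

Both powers equal $e^{-j/g(x)}+O(1/\ell(x))$, uniformly in $j$. Take $j=\lfloor ug(x)\rfloor$. □

We now sum over the observations that arrive after a time $m\ge0$. Let $\mathcal P$ be a property, possibly depending on $x$, of a nonempty set $\mathcal T$ of integers with infimum $\tau$, supremum $\sigma$ and cardinality $L$. Define

$$I_m(x;\mathcal P)=\sum_{i>m}\Pr\{\mathcal T_i\text{ is nonempty and satisfies }\mathcal P\mid\mathcal F_m,\ X_i=x\}.$$

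Thus, for a Borel subset $B$ of the disc of radius $\rho$, $\int_BI_m(x;\mathcal P)f(x)dx$ is the conditional expectation of the number of such $i>m$ with $X_i\in B$. Put

$$\epsilon_m(x)=|S_m(x)|\,|x|\,\ell(x)^2+m|x|^2+\frac{\log\ell(x)}{\ell(x)}.$$

**LEMMA 2.5.** *Uniformly in $m\ge0$, $0<|x|\le\rho$ and $s,u\ge0$:*

(a) *$I_m(x;\mathcal T\cap J\ne\emptyset)\le C|J|/\ell(x)$ for each interval $J$ of length $|J|\ge1/|x|$.*

(b) *$I_m(x;\sigma\ge2s/q(x))=\lambda(x)(e^{-s}+O(\epsilon_m(x)))$.*

(c) *$I_m(x;\sigma-\tau>|x|^{-2}/\ell(x))\le C\lambda(x)\epsilon_m(x)$.*

(d) *$I_m(x;\tau\ge2s/q(x),\ L>ug(x))=\lambda(x)(e^{-s-u}+O(\epsilon_m(x)))$.*

PROOF. Condition on $\mathcal F_m$ and $X_i=x$. Put $z=S_m(x)$ and $a=i-m-1$. The observation $X_i$ contributes zero to $S_n(x)$. So $\mathcal T_i$ is distributed as

$$\{m+1+n:\ n\ge a,\ |W_n|\le1\},$$

where $W$ is the walk of Lemma 2.4, started at $z$. When we sum over $a\ge0$, each $n$ is counted $n+1$ times. Part (a) now follows from (2.10), because $(n+1)p_n\le C$.

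In the same way, (2.11) and (2.8), with $t=(2s/q(x)-m-1)^+$, give

$$
\begin{aligned}
&I_m\big(x;\#\{n\in\mathcal T:n\ge2s/q(x)\}>ug(x)\big)\\
&\qquad=\frac{e^{-u}+O(1/\ell(x))}{g(x)}\sum_{n\ge t}(n+1)p_n(x,z)
=\lambda(x)\big(e^{-s-u}+O(\epsilon_m(x))\big).
\end{aligned}
\tag{2.12}
$$

Here we used $|e^{-tq(x)/2}-e^{-s}|\le(m+1)q(x)/2$. The case $u=0$ is (b).

Put $b=|x|^{-2}/\ell(x)$. By (2.9) and (2.10), a walk started in the unit disc is there again after more than $b$ steps with probability at most $C\log\ell(x)/\ell(x)$. The strong Markov property at $\tau$, together with (b) for $s=0$, proves (c).

The property in (d) implies the one in (2.12). If only the latter holds, then $\tau<2s/q(x)\le\sigma$. In that case either $\sigma-\tau>b$, or $\mathcal T$ meets $[2s/q(x),2s/q(x)+b]$. By (c) and (a), these possibilities contribute $O(\lambda(x)\epsilon_m(x))$. □

Next, we divide space and time into matching blocks. For $k\ge k_0$, with $k_0$ large, let

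$$m_k=\lceil e^{2k^2}\rceil,\qquad B_k=\{x:k^6e^{-(k+1)^2}<|x|\le k^{-6}e^{-k^2}\}.$$

On $B_k$ we have $k^2\le\ell(x)\le(k+1)^2$. Also, $E[|S_m(x)|]\le m^{1/2}+Cm|x|$. Therefore

$$\int_{B_k}\frac{dx}{|x|^2}\le Ck,\qquad\int_{B_k}\lambda(x)dx\le\frac Ck,\qquad\sup_{x\in B_k}E[\epsilon_{m_k}(x)]\le\frac{C\log k}{k^2}. \tag{2.13}$$

Let $K=K_k=C_1\log k$, with $C_1\ge1$ so large that $K|x|^{-2}\ge4\log k/q(x)$. By Lemma 2.5(b), with $m=0$ and $s=2\log k$,

$$E\big[\#\{i:X_i\in B_k,\ \mathcal T_i\ne\emptyset,\ \sigma_i>K|X_i|^{-2}\}\big]\le Ck^{-3}\log k. \tag{2.14}$$

Observe that $K|x|^{-2}\le m_{k+1}$ on $B_k$. Define

$$\mathcal I_k=\{i>m_k:X_i\in B_k,\ \tau_i\le K|X_i|^{-2}\},\qquad M_k=\#\mathcal I_k.$$

The following lemma controls the dependence between the walks attached to different observations.

**LEMMA 2.6.** *$E[M_k(M_k-1)]\le Ck^{-2}(\log k)^2$.*

PROOF. It suffices to bound the expected number of pairs of distinct $i,j\in\mathcal I_k$ with $\tau_i\le\tau_j$. Each $\tau_i$ is a stopping time for $\{\mathcal F_n\}$.

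*Pairs with $j>\tau_i$.* By Lemma 2.5(a) and (2.13), for every $n\ge0$,

$$E[\#\{j\in\mathcal I_k:j>n\}\mid\mathcal F_n]\le C\int_{B_k}\frac{K\,dy}{|y|^2\ell(y)}\le\frac{CK}k.$$

In particular, $E[M_k]\le CK/k$. Since $\{i\in\mathcal I_k,\tau_i=n\}\in\mathcal F_n$, these pairs contribute at most $CK^2/k^2$.

*Pairs with $j\le\tau_i$.* Put $T(x,y)=K\max(|x|,|y|)^{-2}$. Call a pair of distinct indices $i,j>m_k$ *eligible* if $X_i,X_j\in B_k$ and $j\le\tau_i\le T(X_i,X_j)$. Every pair that remains to be counted is eligible.

Given $X_i=x$ and $X_j=y$, the sequence $S_n(x)$, $n\ge\max(i,j)$, is distributed as $W_{n-2}$, with $W$ started at $h(y-x)$. Since $1/|x|\le T(x,y)$, (2.10) and (2.6) bound the conditional probability of eligibility by

$$Ck^{-2}\sum_{\max(i,j)-2\le n\le2T(x,y)}\frac1{n+1}.$$

Each $n$ occurs for at most $(n+2)^2$ pairs. Hence, for $B\subset B_k\times B_k$, the expected number of eligible pairs with $(X_i,X_j)\in B$ is at most

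$$CK^2k^{-2}\iint_B\max(|x|,|y|)^{-4}dx\,dy.$$

By (2.13), it follows that

$$E[\text{number of eligible pairs}]\le CK^2/k. \tag{2.15}$$

The same bound shows that the eligible pairs with $|X_i-X_j|\le\max(|X_i|,|X_j|)/k$ have expected number at most $CK^2/k^3$. Those for which $\Omega_n$ fails at $n=\tau_i$ have expected number at most

$$m_{k+1}^2\sum_{n>m_k}\Pr(\Omega_n^c)=O(k^{-2}).$$

We set these two kinds aside.

Whether $(i,j)$ is one of the remaining eligible pairs is known at time $\tau_i$. For such a pair, put $y=X_j$ and $z=S_{\tau_i}(y)$. By (2.1),

$$|z|\ge c\tau_i|X_i-X_j|-1\ge cm_ke^{-(k+1)^2}-1\ge R:=e^{k^2-3k}.$$

For $n\le R^2$, we have $n|H(y)|\le CR^2e^{-k^2}\le R/2$, so (2.6) gives $p_n(y,z)\le CR^{-2}$. By the strong Markov property and (2.10), the conditional probability that $\tau_i\le\tau_j\le m_{k+1}$ is at most

$$\frac C{k^2}\sum_{n\le2m_{k+1}}p_n(y,z)\le\frac C{k^2}\Big(1+\log\frac{2m_{k+1}}{R^2}\Big)\le\frac Ck.$$

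Together with (2.15), this gives a contribution of at most $CK^2/k^2$. □

We will use an elementary bound. Let $\zeta$ and $\zeta'$ be finite point processes, with mean measures $\alpha,\alpha'$ and numbers of points $M,M'$. Write $\|\cdot\|$ for the variation norm. Then

$$\sup_{\mathcal A}|\Pr\{\zeta\in\mathcal A\}-\Pr\{\zeta'\in\mathcal A\}|\le\|\alpha-\alpha'\|+E[M(M-1)]+E[M'(M'-1)]. \tag{2.16}$$

Indeed, by taking complements we may assume that $\mathcal A$ excludes the empty configuration. Then $\Pr\{\zeta\in\mathcal A\}$ and $\alpha\{x:\delta_x\in\mathcal A\}$ each exceed $\Pr\{\zeta\in\mathcal A,M=1\}$ by an amount between $0$ and $E[M(M-1)]$. The same holds for $\zeta'$.

PROOF OF THEOREM 1.1. *Step 1: approximation in one block.* Let $r=\lceil k^{1/2}\rceil$, and define $0=s_0<\dots<s_r=\infty$ by $e^{-s_a}=1-a/r$. Divide the positive quadrant into the $r^2$ cells $[s_{a-1},s_a)\times(s_{b-1},s_b]$. Each cell has probability $r^{-2}$ for a pair of independent standard exponential r.v.'s.

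Let $\tilde\zeta_k$ be the point process which records, for each $i>m_k$ with $X_i\in B_k$ and $\mathcal T_i\neq\emptyset$, the position $X_i$ and the cell containing

$$\big(q(X_i)\tau_i/2,\ L_i/g(X_i)\big). \tag{2.17}$$

Define $\zeta_k$ in the same way, with $\mathcal T_i\cap[0,K|X_i|^{-2}]$ in place of $\mathcal T_i$. Then $\zeta_k$ has $M_k$ points and is $\mathcal F_{m_{k+1}}$-measurable. By (2.14),

$$E[\|\zeta_k-\tilde\zeta_k\|]\le Ck^{-3}\log k. \tag{2.18}$$

Let $\mu_k$ be the product of the restriction of $\mu$ to $B_k$ and the uniform distribution on the cells. Apply Lemma 2.5(d) and inclusion-exclusion to each cell. With (2.13) and (2.18), we obtain

$$E\big[\|E[\zeta_k\mid\mathcal F_{m_k}]-\mu_k\|\big]\le Cr^2k^{-3}\log k\le Ck^{-2}\log k.$$

Let $P_k$ be the conditional law of $\zeta_k$ given $\mathcal F_{m_k}$, and let $Q_k$ be the law of a Poisson process with intensity $\mu_k$. Under $Q_k$, the second factorial moment of the number of points is $\mu(B_k)^2\le Ck^{-2}$. So (2.16), applied conditionally, and Lemma 2.6 give

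$$E[\|P_k-Q_k\|]\le Ck^{-2}(\log k)^2. \tag{2.19}$$

*Step 2: construction of $\Pi$.* We use successive maximal couplings, as in Berbee (1979). Using independent auxiliary randomness for each $k$, set $\pi_k=\zeta_k$ with probability

$$\frac{d(P_k\wedge Q_k)}{dP_k}(\zeta_k),$$

and otherwise draw $\pi_k$ from the normalization of $(Q_k-P_k)^+$. Given $\mathcal F_{m_k}$ and the earlier auxiliary variables, $\pi_k$ has law $Q_k$. This information determines all the earlier $\pi_l$, so the $\pi_k$ are independent. By (2.18), (2.19) and the Borel-Cantelli lemma,

$$\pi_k=\zeta_k=\tilde\zeta_k\qquad\text{for all large }k,\quad\text{a.s.} \tag{2.20}$$

Replace the cell of each point $x$ of $\pi_k$ by a pair $(\xi_x,\eta_x)$, drawn independently from the law of two independent standard exponentials conditioned on that cell. On the set

$$B_*=\{0<|x|\le\rho\}\setminus\bigcup_{k\ge k_0}B_k,$$

add an independent Poisson process with intensity $\mu$ and independent exponential marks. The union is a marked Poisson process $\Pi$ with the required law.

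*Step 3: the exceptional points.* The integral of $\lambda$ over the gap between $B_{k-1}$ and $B_k$ is $O(k^{-2}\log k)$. Hence $\int_{B_*}\lambda<\infty$. By Lemma 2.5(b), with $m=s=0$, each of the sets $B_*$ and $B_k$ a.s. contains finitely many $X_i$ with $\mathcal T_i\ne\emptyset$. Each also contains finitely many points of $\Pi$. Moreover,

$$\Pr\{X_i\in B_k\text{ for some }i\le m_k\}\le Ck^{-12},$$

which is summable. With (2.20), this proves (a).

Since $\sum_k\mu(B_k)k^{-1/4}<\infty$, almost surely, for all large $k$ and all $x\in\Pi\cap B_k$, both $e^{-\xi_x}$ and $e^{-\eta_x}$ lie in $[k^{-1/4},1-k^{-1/4}]$. If $w=e^{-\xi}$ lies in this interval and $|e^{-s}-w|\le k^{-1/2}$, then

$$\Big|\frac s\xi-1\Big|\le\frac{2k^{-1/2}}{w(1-w)}\le4k^{-1/4}.$$

By (2.20), the pair (2.17) eventually lies in the same cell as the marks of $X_i$. This proves the assertions in (b) about $\tau$ and $L_\infty$. It also shows that eventually $\tau_i\ge ck^{-1/4}|X_i|^{-2}$ for the visited points of $B_k$.

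Finally, $\int_{|x|\le\rho}\lambda(x)\epsilon_0(x)dx<\infty$. So Lemma 2.5(c) shows that, with finitely many exceptions in all, these points satisfy $\sigma_i-\tau_i\le k^{-2}|X_i|^{-2}$. Hence $\sigma_i/\tau_i\to1$. □

## 3. Proof of Theorems 1.2 and 1.3

PROOF OF THEOREM 1.2. Let $d=2$. By (2.2),

$$\Pr\{\hat\theta_n\in\{X_1,\dots,X_n\}\}=n\int_{|x|\le\rho}p_{n-1}(x,0)f(x)dx+O(ne^{-cn}). \tag{3.1}$$

By (2.8), $\sum_{n\ge1}np_{n-1}(x,0)$ lies between two constant multiples of $|x|^{-2}$ when $\rho$ is small. This proves (a).

Condition (1.4) is equivalent to the finiteness of $\mu$. Each observation is visited finitely often, so Theorem 1.1(a) gives the dichotomy in (b). By (1.1) and (2.2), $|S_n(\hat\theta_n)|\le1$ eventually. Suppose that $N_\infty=\infty$ a.s., and let $B$ be a closed disc of positive radius inside the unit disc. By (2.5), there are $n_1\ge1/\rho$ and $\beta>0$ such that

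$$\Pr\{z+S_{n_1}(x)\in B\}\ge\beta\qquad\text{for }|z|\le1,\ |x|\le1/n_1.$$

There are infinitely many visit times $n$ with $|\hat\theta_n|\le1/n_1$. At each of them, the conditional probability of $S_{n+n_1}(\hat\theta_n)\in B$ given $\mathcal F_n$ is at least $\beta$. Lévy's conditional Borel-Cantelli lemma, applied in each residue class modulo $n_1$, shows that this event occurs at infinitely many of them. When it occurs and $n$ is large, $\hat\theta_{n+n_1}=\hat\theta_n$ by (2.2). So $S_n(\hat\theta_n)\in B$ infinitely often. A countable family of discs $B$ completes the proof of (b).

Let $d\ge3$. By exchangeability, the probability of a visit at time $n$ is at most $n$ times the probability that $X_n$ is a minimizer. On $\Omega_{n-1}\cap\Omega_n$, the latter event forces

$$X_n\in\{x:|x|\le\rho,\ |S_{n-1}(x)|\le1\}.$$

This set is determined by $X_1,\dots,X_{n-1}$, and on $\Omega_{n-1}$ its diameter is at most $C/n$ by (2.1). So the probability of a visit is at most $Cn(n^{-d}+e^{-cn})$. □

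PROOF OF THEOREM 1.3. (a) Substitute $x=n^{-1/2}y$ in (3.1). By (2.3)–(2.6) and dominated convergence, the limit in (a) is

$$\gamma f(0)\int_{\mathbb R^2}e^{-q(y)/2}dy=\gamma\kappa.$$

(b) List the points of $\Pi$ as $x_1,x_2,\dots$ in decreasing order of norm, with marks $\xi_j,\eta_j$. Put $t_j=\log\log(|x_j|^{-2})$. In polar coordinates, we see that the $t_j$ form a Poisson process with intensity

$$\kappa(t)=\int_{|\omega|=1}\frac{f(\exp(-e^t/2)\,\omega)}{q(\omega)}d\omega,\qquad t\ge\log\log(\rho^{-2}).$$

Set $\kappa(t)=0$ for smaller $t$. This function is bounded, and it tends to $\kappa$ as $t\to\infty$ because $\int_{|\omega|=1}q(\omega)^{-1}d\omega=2\pi(\det V)^{1/2}$. In particular, $t_j\sim j/\kappa$ a.s. Moreover,

$$\Lambda_n=\int_{-\infty}^{\log\log n}\kappa(s)ds.$$

Under the Hölder condition, $\kappa(s)-\kappa$ is integrable at infinity, which gives the last assertion in (b).

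Almost surely, $|\log\xi_j|=O(\log j)$. Hence Theorem 1.1(b) gives

$$\log\log\tau(x_j)=t_j+o(1),\qquad\log\log\sigma(x_j)=t_j+o(1),\qquad L_\infty(x_j)\sim\gamma e^{t_j}\eta_j. \tag{3.2}$$

Write $t=\log\log n$. There is an a.s. finite r.v. $\Delta$, not depending on $n$, such that

$$\#\{j:t_j\le t-1\}-\Delta\le D_n\le\#\{j:t_j\le t+1\}+\Delta.$$

Both counts are Poisson with mean $\Lambda_n+O(1)$. The strong law and the central limit theorem for the Poisson process prove the rest of (b).

(c) Put

$$y_j(t)=e^{t_j-t}\eta_jI_{t_j\le t},\qquad Z(t)=\sum_jy_j(t).$$

Then $E[Z(t)]\le C$. Fix $\epsilon>0$. With probability at least $1-C\epsilon$, no $t_j$ lies in $[t-\epsilon,t+\epsilon]$. On this event, (3.2) gives

$$\sum_{j>j_0}\Big|\frac{L_n(x_j)}{\gamma\log n}-y_j(t)\Big|\le\epsilon Z(t),$$

where $j_0$ is a.s. finite and does not depend on $n$. The points $x_j$ with $j\le j_0$, and those of $\mathcal R\setminus\Pi$, contribute $O(1/\log n)$, with a random constant. Decreasing rearrangement is a contraction in $l_1$. So the $l_1$ distance between $(L_n^{(j)}/(\gamma\log n))_j$ and the decreasing rearrangement of $(y_j(t))_j$ tends to zero in probability.

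For fixed $b$, the process of the pairs $(t-t_j,\eta_j)$ in $[0,b]\times(0,\infty)$ converges in total variation to a Poisson process with intensity $\kappa e^{-u}ds\,du$. For both processes, the sum of $e^{-s}u$ over the points with $s>b$ has expectation at most $Ce^{-b}$. Hence the ranked $y_j(t)$ converge in distribution in $l_1$ to the ranked points of a Poisson process on $(0,\infty)$ with intensity

$$\int_0^\infty\kappa e^s\exp(-ye^s)\,ds=\kappa y^{-1}e^{-y}.$$

The sum of these points has the gamma distribution with shape $\kappa$. The ranked points divided by their sum are independent of the sum and have the Poisson-Dirichlet distribution with parameter $\kappa$ (Kingman (1993), Chapter 9). This proves (c).

(d) The function $e^tZ(t)$ increases to infinity. By (3.2), for each $\epsilon>0$, almost surely for all large $n$,

$$e^{-2\epsilon}Z(\log\log n-\epsilon)\le\frac{N_n}{\gamma\log n}\le e^{2\epsilon}Z(\log\log n+\epsilon).$$

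The increments of $\log\log n$ tend to zero. So it suffices to show that

$$\limsup_{t\to\infty}\frac{Z(t)}{\log t}=1\quad\text{and}\quad\liminf_{t\to\infty}\frac{\log Z(t)}{\log t}=-\frac1\kappa\qquad\text{a.s.} \tag{3.3}$$

By the exponential formula for Poisson processes, for $b<1$,

$$E[e^{bZ(t)}]=\exp\int_0^\infty\kappa(t-s)\frac{be^{-s}}{1-be^{-s}}ds. \tag{3.4}$$

For fixed $b\in(0,1)$ this is bounded in $t$. Hence $\Pr\{Z(t)>(1+\epsilon)\log t\}$ is summable over $t=\epsilon,2\epsilon,\dots$. The Borel-Cantelli lemma and the monotonicity of $e^tZ(t)$ show that the upper limit in (3.3) is at most $1$. It is at least $1$ because $Z(t_j)\ge\eta_j$, $\log t_j\sim\log j$ and $\limsup\eta_j/\log j=1$ a.s.

Next, take $b=-t^a$ in (3.4), with $a>0$, and keep only the integral over $[0,t/2]$. We get

$$\Pr\{Z(t)\le t^{-a}\}\le e\,E[e^{-t^aZ(t)}]\le t^{-a\kappa+o(1)}.$$

This is summable over the integers if $a>1/\kappa$. Since $Z(t)\ge e^{-1}Z(\lfloor t\rfloor)$, the lower limit in (3.3) is at least $-1/\kappa$.

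Finally, the integrals $\int_{t_j}^{t_{j+1}}\kappa(s)ds$ are independent standard exponential r.v.'s. Hence $\limsup(t_{j+1}-t_j)/\log j=1/\kappa$ a.s. We have

$$Z(t_{j+1}-)=e^{-(t_{j+1}-t_j)}Z(t_j),$$

and $Z(t_j)\le2\log j$ eventually, by the first part of (3.3). So the lower limit is at most $-1/\kappa$. □

## References

Arcones, M. A. (1998). The Bahadur-Kiefer representation of the two dimensional spatial medians, *Ann. Inst. Statist. Math.*, **50**, 71–86.

Arcones, M. A. and Mason, D. M. (1997). A general approach to Bahadur-Kiefer representations for M-estimators, *Math. Methods Statist.*, **6**, 267–292.

Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory*, Mathematical Centre Tracts, No. 112, Mathematisch Centrum, Amsterdam.

Drezner, Z. and Simchi-Levi, D. (1992). Asymptotic behavior of the Weber location problem on the plane, *Ann. Oper. Res.*, **40**, 163–172.

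Erdős, P. and Taylor, S. J. (1960). Some problems concerning the structure of random walk paths, *Acta Math. Acad. Sci. Hungar.*, **11**, 137–162.

Kallianpur, G. and Robbins, H. (1954). The sequence of sums of independent random variables, *Duke Math. J.*, **21**, 285–307.

Kingman, J. F. C. (1993). *Poisson Processes*, Oxford University Press, Oxford.

Kuhn, H. W. (1973). A note on Fermat's problem, *Math. Programming*, **4**, 98–107.

Lygkonis, D. and Zygouras, N. (2022). A multivariate extension of the Erdős-Taylor theorem, arXiv:2202.08145.

Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions, *Ann. Math. Statist.*, **36**, 546–551.

Vardi, Y. and Zhang, C.-H. (2000). The multivariate $L_1$-median and associated data depth, *Proc. Natl. Acad. Sci. USA*, **97**, 1423–1426.
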